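\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\def\R{\mathcal{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cQ{\mathcal{Q}}
\def\cG{\mathcal{G}}
\def\cB{\mathcal{B}}
\def\cK{\mathcal{K}}
\def\len{\mathrm{len}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf The exact minimax error of tuning-free robust sparse regression with standard Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the asymptotic minimax error, constant included, for estimating an $s$-sparse vector in $\R^p$ from $n$ linear observations with a standard Gaussian design and independent errors of density $f$. We assume that $p/s\to\infty$, that $\log n\ll s\log(p/s)=O(n)$, and that $f$ obeys a Hellinger growth condition, which holds for every density with finite Fisher information and for every log-concave density. The minimax error is the standard deviation of the Gaussian perturbation that raises the entropy of $f$ by $s\log(p/s)/n$. It is attained by a nonconvex minimum entropy estimator, for which we have no efficient algorithm. Under slightly stronger growth conditions, this estimator needs neither $s$ nor $f$ for a class of piecewise analytic densities that contains the normal, Student, Cauchy, exponential and uniform laws. Furthermore, we prove a lower bound for all estimators defined by a permutation invariant convex loss and penalty, including the rank Lasso. For uniform or exponential errors and $\log^3n\ll s\log(p/s)\ll n$, their worst-case error is asymptotically at least twice the minimax error.
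\end{abstract}

\section{Introduction}
Sparse linear models are often fitted to data in which the variables outnumber the observations and the errors are far from normal. We consider the model
\[
b=X\dot\beta+\varepsilon,
\]
where $X\in\R^{n\times p}$ has rows $X_i$, the vector $\dot\beta$ has at most $s$ nonzero entries, and the errors $\varepsilon_i$ are independent with density $f$. The Lasso \cite{Tib} needs a tuning parameter that depends on the noise level, and the square-root Lasso \cite{BCW} removes this dependence. To handle heavy tails as well, Wang et al.\ \cite{WPBLW} proposed the rank Lasso
\begin{equation}\label{ranklasso}
\min_{\beta\in\R^p}\Big\{\frac1{n(n-1)}\sum_{i<j}\big|(b_i-X_i\beta)-(b_j-X_j\beta)\big|+\lambda\|\beta\|_1\Big\},
\end{equation}
whose parameter $\lambda$ can be simulated without knowing $f$. Tang, Wang and Jiang \cite{TWJ} designed a proximal-proximal majorization-minimization algorithm for the versions of \eqref{ranklasso} with nonconvex regularizers. Their work raises two statistical questions. How accurate can a tuning-free estimator be for a given error law? Is nonconvexity needed to reach this accuracy?

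For normal errors of variance $\sigma^2$ and a standard Gaussian design, Su and Cand\`es \cite{SC} answered both questions when $s/p\to0$ and $s\log p=o(n)$. The minimax squared error is $2\sigma^2s\log(p/s)/n$, and the convex estimator SLOPE attains it; see also \cite{GGWM}. For other error laws, the classical theory of adaptation \cite{Bickel} concerns a fixed dimension. In that setting Feng et al.\ \cite{FKXS} found the best convex loss and learned it from the data. Tu et al.\ \cite{TWZZ} studied efficient nonconvex rank losses for $p$ much smaller than $n$. These works assume finite information, which excludes uniform and exponential errors. Compton and Schramm \cite{CS} obtained adaptive rates, governed by the Hellinger modulus, for symmetric log-concave errors, but not exact constants.

Sharp thresholds given by a mutual information are known for support recovery \cite{ScC} and for the all-or-nothing phenomenon under discrete priors \cite{RXZ,LBM}. In particular, for normal errors and binary signals, equation \eqref{alpha} below is the threshold of Reeves, Xu and Zadik \cite{RXZ}. These results assume a known error law and do not bound the estimation error uniformly over all sparse vectors.

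In this paper, we answer the two questions for standard Gaussian designs. Let $f_u$ be the density of $\varepsilon_1+ug$, where $g$ is an independent standard normal variable, and let $I(\cdot)$ be the Fisher information for location. The entropy gain
\[
\cE(u):=\int_0^u vI(f_v)\,dv
\]
is the entropy of $f_u$ minus that of $f$ whenever both are finite. Define $\alpha_n$ by
\begin{equation}\label{alpha}
n\,\cE(\alpha_n)=L,\qquad L:=s\log(p/s).
\end{equation}
Our main result, Theorem \ref{thm:main}, states that $\alpha_n$ is the asymptotic minimax $\ell_2$ error in probability. It requires $p/s\to\infty$, $\log n\ll L=O(n)$, and the Hellinger condition in Assumption \ref{ass:f}. No moment, symmetry, shape or finite information is required. The theorem also gives a single estimator that attains $\alpha_n$ without knowing $s$ or $f$, for piecewise analytic or piecewise monotone $f$ under weak moment conditions and additional lower bounds on $L$ and $p/s$. When $L=o(n)$, we have $\alpha_n^2\sim2L/(nI(f))$ if $I(f)<\infty$, while $\alpha_n\approx0.554\,L/n$ for errors uniform on $[0,1]$.

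We then show that, when $L\gg\log^3n$, permutation invariant convex estimators are limited by a different quantity. They cannot guarantee an error smaller than $u$ if $nu^2I(f_u)$ stays below $2L$ by a fixed factor. For uniform or exponential errors and $L=o(n)$, they therefore lose a factor of at least two, although these laws are log-concave. Our results are statistical: the optimal estimator involves a search over supports, and we do not claim that it can be computed in polynomial time.

The paper proceeds as follows. Section \ref{sec:pre} states the assumptions and some known facts. In Section \ref{sec:lower}, we prove the minimax lower bound. In Section \ref{sec:upper}, we present the minimum entropy estimator and prove that it attains this bound. Section \ref{sec:convex} treats convex estimators, and Section \ref{sec:ex} evaluates the bounds for several error laws.

\subsection{Additional notations}
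We write $\|\cdot\|$ for the Euclidean norm and $\|\beta\|_0$ for the number of nonzero entries. The vector $\beta_S$ agrees with $\beta$ on $S$ and vanishes elsewhere. Put $\ell:=\log(p/s)$ and $\lambda(k):=k\log(ep/k)$, with $\lambda(0)=0$. For a density $q$, let $q_w$ be its convolution with $N(0,w^2)$, and $q_0=q$. The Hellinger distance is $H(q,q'):=\|\sqrt q-\sqrt{q'}\|_{L^2}$. Limits are taken as $n\to\infty$ with $f$ fixed, and the constants $c,C>0$ do not depend on $n$, $p$, $s$ or $\dot\beta$.

\section{Preliminaries}\label{sec:pre}
In this section, we fix the setting and collect the tools used later. Throughout, $X$ has independent $N(0,1)$ entries and is independent of $\varepsilon$. Let $d(t):=H(f,f(\cdot-t))$. This function is even, continuous, subadditive, and positive for $t\ne0$.

\begin{assumption}\label{ass:f}
There are $C_0,\nu_0>0$ such that $d(t)^2\le C_0(t/u)^{\nu_0}d(u)^2$ for $0<t\le u\le1$.
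\end{assumption}

\begin{remark}
Only small $u$ matter, and the assumption holds whenever $d(t)^2$ is of exact order $t^\nu$ for some $\nu>0$. This covers all $f$ with $I(f)<\infty$, as well as the classical densities with jumps or power singularities \cite[Chapters V and VI]{IH}. It also holds for every log-concave $f$, with $\nu_0=1$, because $-\log(1-d(t)^2/2)$ is then convex by Pr\'ekopa's theorem.
\end{remark}

\begin{assumption}\label{ass:n}
$p/s\to\infty$, $\log n=o(L)$ and $L=O(n)$.
\end{assumption}

\begin{definition}
A sequence $a_n$ is the asymptotic minimax error if
\[
\inf_{\widehat\beta}\sup_{\|\dot\beta\|_0\le s}\P\big(\|\widehat\beta-\dot\beta\|>\kappa a_n\big)
\]
tends to $1$ for each $\kappa<1$ and to $0$ for each $\kappa>1$. The infimum is over all estimators, which may be randomized and may depend on $s$ and $f$.
\end{definition}

We often use Markov's inequality in the form
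\begin{equation}\label{markov}
Z\ge0,\quad \E Z\le1\quad\Longrightarrow\quad\P(\log Z>x)\le e^{-x}.
\end{equation}
It implies that $\E T_+\le\E T+1$ whenever $\E e^{-T}\le1$.

For $Y=\varepsilon_1+ug$ we have $\E[g\,|\,Y]=-uf_u'(Y)/f_u(Y)$, so that $0<u^2I(f_u)\le1$. The function $I(f_u)$ is nonincreasing in $u$ and tends to $I(f)$ as $u\downarrow0$. For bounded errors and $0<t<u$, de Bruijn's identity (see, e.g., \cite{Barron}) states that the entropy of $f_u$ exceeds that of $f_t$ by $\int_t^uvI(f_v)\,dv$.

Let $D:=\{a\in\R^n\mid a_1\ge\dots\ge a_n\}$. The projection $\Pi_D$ onto this cone satisfies $\|\Pi_D(x)\|=\max\{\langle a,x\rangle\mid a\in D,\ \|a\|\le1\}$. For a standard normal vector $g$, it is known \cite{ALMT} that $\E\|\Pi_D(g)\|^2=\sum_{j\le n}1/j$.

Finally, we need the following consequence of Gordon's inequality \cite[Theorem 1.1]{Gordon}. By approximation, it extends to continuous processes on compact index sets.

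\begin{proposition}\label{prop:gordon}
Let $(U_{ij})$ and $(V_{ij})$ be Gaussian arrays with the same means. Suppose that $\mathrm{Cov}(U_{ij},U_{kl})\ge\mathrm{Cov}(V_{ij},V_{kl})$ for all indices, with equality when $i=k$. Then $\E\min_i\max_jU_{ij}\ge\E\min_i\max_jV_{ij}$.
\end{proposition}

\section{The minimax lower bound}\label{sec:lower}
In this section, we study the entropy gain and then show that no estimator beats $\alpha_n$.

\subsection{The entropy gain}
Let $\xi$ and $g$ be standard normal variables, independent of each other and of $\varepsilon_1$. For $0\le t<u$, define
\[
Y_t:=\varepsilon_1+t\xi,\qquad Y_u:=Y_t+\sqrt{u^2-t^2}\,g,\qquad \iota_{t,u}:=\log\frac{f_t(Y_t)}{f_u(Y_u)}.
\]
Then $\E\iota_{t,u}$ is the mutual information between $g$ and $Y_u$. On this probability space we may realize $\iota_{0,u}$ as $\iota_{0,t}+\iota_{t,u}$, where $\iota_{0,t}=\log(f(\varepsilon_1)/f_t(Y_t))$.

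\begin{lemma}\label{lem:info}
Suppose that Assumption \ref{ass:f} holds.
\begin{itemize}
\item[(i)] $\cE$ is finite, strictly increasing, unbounded, and concave as a function of $u^2$. Moreover, $\E\iota_{t,u}=\cE(u)-\cE(t)$ for $0\le t<u$.
\item[(ii)] For each $\rho_0>0$ there is $\nu>0$ such that $\cE(u)/u^\nu$ is nondecreasing on $(0,\rho_0]$.
\item[(iii)] If $0<t<u$, $B=1+\log(u/t)$ and $|\theta|\le1/(4B)$, then
\[
\log\E e^{\theta\iota_{t,u}}\le\theta\big(\cE(u)-\cE(t)\big)+C\theta^2B^2\cE(u).
\]
\item[(iv)] If $0<t<u$ and $0\le\theta\le1$, then $\E e^{-\theta\iota_{0,u}}\le\E e^{-\theta\iota_{t,u}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t>0$ and $u'=\sqrt{u^2-t^2}$. Given $g$, the density of $Y_u$ is $\pi:=f_t(\cdot-u'g)$, and $\iota_{t,u}=\log(\pi/f_u)(Y_u)$. The Cauchy--Schwarz inequality gives $(z+u'g)^2/u^2\le z^2/t^2+g^2$. Comparing the Gaussian kernels, we obtain
\[
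\pi/f_u\le(u/t)e^{g^2/2}\le e^{B'},\qquad B':=B+g^2/2.
\]
For $0<x\le e^{B'}$ and $|\theta|\le1/4$, we have
\[
x\log x-x+1\le CB'(\sqrt x-1)^2,\qquad x(\log x)^2e^{|\theta\log x|}\le CB'^2e^{|\theta|B'}(\sqrt x-1)^2,
\]
as one checks separately for $x<1/2$, $1/2\le x\le2$ and $x>2$.

Put $\bar d(u):=d(\min\{u,1\})$. Subadditivity and Assumption \ref{ass:f} give $d(ux)\le C(1+|x|)\bar d(u)$ for all real $x$. The squared Hellinger distance is convex and decreases under convolution. Hence, with $g'$ an independent copy of $g$,
\[
H(\pi,f_u)^2\le\E\big[d(u'(g-g'))^2\,\big|\,g\big]\le C(1+g^2)\bar d(u)^2.
\]
Take $x=\pi/f_u$ in the two inequalities, integrate against $f_u$, and average over $g$. For $|\theta|\le1/(4B)$ this yields
\begin{equation}\label{moments}
\E\iota_{t,u}\le CB\bar d(u)^2,\qquad\E\big[\iota_{t,u}^2e^{|\theta\iota_{t,u}|}\big]\le CB^2\bar d(u)^2.
\end{equation}

The same computation with $H^2\le2$ gives $\E\iota_{t,u}^2\le CB^2$ uniformly over all error laws. Also, $\E[g\,|\,\varepsilon_1+vg]$ has fourth moment at most $3$. By truncating $\varepsilon_1$ and using uniform integrability, we can thus extend de Bruijn's identity to $\E\iota_{t,u}=\int_t^uvI(f_v)\,dv$ for every $f$ and $t>0$. Next, $\E\iota_{0,u}\ge\E\iota_{t,u}$, while lower semicontinuity of the mutual information gives $\E\iota_{0,u}\le\liminf_{t\downarrow0}\E\iota_{t,u}$. Therefore $\E\iota_{0,u}=\cE(u)$.

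Summing the first bound of \eqref{moments} over dyadic scales, we get $\cE(u)\le C\sum_{j\ge0}d(2^{-j}u)^2\le Cd(u)^2$ for $u\le1$. Conversely, the Kullback--Leibler divergence dominates $H^2$, so
\[
\cE(u)\ge\E H(f(\cdot-ug),f_u)^2\ge\tfrac14\E\,d(u(g-g'))^2\ge c\,d(u)^2.
\]
The last step follows by averaging $d(u)\le d(ux)+d(u(1-x))$ over $x\in[0,1]$. Thus $\cE$ is finite and comparable to $d^2$ on $(0,1]$, and $\bar d^{\,2}\le C\cE$ everywhere. The monotonicity and concavity in (i) hold because $I(f_v)$ is positive and nonincreasing. Unboundedness follows from $v^2I(f_v)\ge(\E[g\,\mathrm{sign}(\varepsilon_1+vg)])^2\to2/\pi$ as $v\to\infty$. Part (iii) follows from \eqref{moments} and $e^y\le1+y+y^2e^{|y|}$.

By Assumption \ref{ass:f} and the comparison with $d^2$, there is $K>1$ with $\cE(Ku)\ge2\cE(u)$ for $u\le1/K$. For such $u$,
\[
\cE(u)\le\cE(Ku)-\cE(u)\le K^2u^2I(f_u)=K^2u\,\cE'(u).
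\]
On $[1/K,\rho_0]$ the ratio $u\cE'(u)/\cE(u)$ is also bounded away from zero, which proves (ii). Finally, Bayes' formula gives $\E[e^{-\iota_{0,t}}\,|\,Y_t,g]\le1$, and (iv) follows from Jensen's inequality.
\end{proof}

Under Assumptions \ref{ass:f} and \ref{ass:n}, the lemma shows that $\alpha_n$ is well defined and that $L/n\le C\alpha_n^\nu$ for some $\nu>0$. Consequently,
\begin{equation}\label{range}
cn^{-C}\le\alpha_n\le C,\qquad L\log_+(1/\alpha_n)=O(n).
\end{equation}

\subsection{The lower bound}
We use a prior with equal nonzero entries, as in \cite{RXZ}. We control the posterior by a first moment computation in the planted model, in the spirit of \cite{ACO}.

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{ass:f} and \ref{ass:n}, for each $\kappa<1$,
\[
\inf_{\widehat\beta}\sup_{\|\dot\beta\|_0\le s}\P\big(\|\widehat\beta-\dot\beta\|>\kappa\alpha_n\big)\to1.
\]
\end{theorem}

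\begin{proof}
Fix $\kappa'$ with $\max\{\kappa,0\}<\kappa'<1$ and put $a=\kappa'\alpha_n$. By Lemma \ref{lem:info}(ii), $n\cE(a)\le(1-2\eta)L$ for a fixed $\eta>0$. Take $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ coordinates, so that $s\log m\sim L$. Let $\dot\beta$ have one entry $a/\sqrt s$ in each block, at independent uniform positions, and let $S$ be its support.

For a set $\cB$ of blocks, define
\[
W_\cB:=m^{-s}\sum_{\beta}\prod_{i=1}^nf(b_i-X_i\beta),
\]
where $\beta$ ranges over the prior vectors that agree with $\dot\beta$ exactly on the blocks in $\cB$. Then $W=\sum_\cB W_\cB$ is the density of $b$ given $X$, and $W_\cB/W$ is the posterior mass of these vectors. Put $r=|\cB|/s$, $t=a\sqrt{1-r}$ and $x=s+\sqrt L$. Note that $x=o(L)$ and $2^se^{-x}\to0$.

The columns of $X$ outside $S$ are independent of $b$. Conditionally on $\dot\beta$, $\varepsilon$ and the columns in $S$, the mean of $W_\cB$ is therefore at most $m^{-|\cB|}\prod_if_t(b_i-X_i\dot\beta_\cB)$. Also, $\prod_if_a(b_i)/W$ has mean at most one. By \eqref{markov}, with probability tending to one, all $\cB$ satisfy
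\begin{equation}\label{posterior}
\log\frac{W_\cB}W\le2x-rs\log m+T_\cB,\qquad T_\cB:=\sum_{i=1}^n\log\frac{f_t(b_i-X_i\dot\beta_\cB)}{f_a(b_i)}.
\end{equation}
For $r>0$, the variable $T_\cB$ is a sum of $n$ independent copies of $\iota_{t,a}$.

Suppose first that $0<r\le1-\eta$. Concavity gives $\cE(a)-\cE(t)\le r\cE(a)$, and $a/t\le\eta^{-1/2}$. Lemma \ref{lem:info}(iii) with $\theta=\sqrt{x/L}$ shows that
\[
T_\cB\le r(1-2\eta)L+C\sqrt{xL}
\]
outside an event of probability $e^{-x}$.

Now suppose that $r>1-\eta$, and let $T=\sum_i\log(f(\varepsilon_i)/f_a(b_i))$. Since $\E e^{T_\cB-T}\le1$, we have $T_\cB\le T+x$ outside an event of probability $e^{-x}$. To bound $T$, fix $K>1$ and write each term as $\iota_{0,a/K}+\iota_{a/K,a}$. The positive part of the first sum has mean at most $n\cE(a/K)+1\le K^{-\nu}L+1$. The second sum is at most $n\cE(a)+O_P(\sqrt L)$ by Lemma \ref{lem:info}(iii). As $K$ is arbitrary, $T\le(1-2\eta)L+o_P(L)$. In the present case we also have $1-2\eta\le r(1-\eta)$.

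Combining the two cases with \eqref{posterior}, we obtain $W_\cB/W\le\exp(-\eta rL+o_P(L))$ uniformly in $\cB$. There are only $2^s=e^{o(L)}$ sets $\cB$. Hence a posterior draw $\beta'$ agrees with $\dot\beta$ on a fraction $o_P(1)$ of the blocks, and
\[
\E\big\|\E[\dot\beta\,|\,X,b]\big\|^2=\E\langle\beta',\dot\beta\rangle=o(a^2).
\]
Projecting an estimator onto the convex hull of the prior vectors does not increase its error. We may thus assume that $\|\widehat\beta\|\le a$ and $\langle\widehat\beta,\dot\beta\rangle\ge0$. The last display then gives $\E\langle\widehat\beta,\dot\beta\rangle=o(a^2)$, uniformly over estimators. It follows that $\|\widehat\beta-\dot\beta\|^2\ge a^2-2\langle\widehat\beta,\dot\beta\rangle=(1-o_P(1))a^2$.
\end{proof}

\section{The minimum entropy estimator}\label{sec:upper}
In this section, we construct an estimator that attains $\alpha_n$. The residuals of a fixed vector at distance $u$ from $\dot\beta$ have density $f_u$, so encoding them costs about $n\cE(u)$ more than encoding the errors. Omitting true variables saves at most about $L$ in the description of the support. We therefore minimize a total description length. This combines minimum entropy regression \cite{WTP} with minimum complexity density estimation \cite{BC}. The main difficulty is the constant: a direct union bound over all supports creates fluctuations of order $L$. We overcome it by first showing that the selected false variables have negligible description length.

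A \emph{dictionary} is a countable set $\cQ$ of densities with lengths $\len(q)\ge0$ such that $\sum_{q}e^{-\len(q)}\le1$. Let $\cG:=\{e^{j/n}\mid j\in\mathbb Z,\ |j|\le n^2\}$ and $N(\beta,\mu):=\sum_{j}\log(1+|\beta_j|/\mu)$.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Estimator 1 (minimum entropy):} Given a dictionary $\cQ$ and $\gamma\in(0,1)$, put $A=\gamma^{-4}$.
\begin{description}
\item[Step 1.] Draw $\xi\sim N(0,I_n)$ independently of the data.
\item[Step 2.] Call $\omega=(\beta,\mu,t,w,q)$ a candidate if $\mu,t,w\in\cG$, $q\in\cQ$, $\beta\in\mu\mathbb Z^p$ and $\mu^2\|\beta\|_0\le t^2$. Assign to it the value
\[
-\sum_{i=1}^n\log q_w(b_i-X_i\beta+t\xi_i)+(1+\gamma)\lambda(\|\beta\|_0)+A\big(N(\beta,\mu)+\len(q)\big).
\]
\item[Step 3.] Choose a candidate whose value is within $1$ of the infimum and return its first component $\widehat\beta$. If the infimum is $-\infty$, return $0$.
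\end{description}}}
\bigskip

\subsection{The description length of the error density}
\begin{definition}
The density $f$ has description length $O(R_n)$ in $\cQ$ if there are $q^n\in\cQ$ such that $\len(q^n)=O(R_n)$ and
\[
\Delta_n:=\Big(\sum_{i=1}^n\log\frac{f(\varepsilon_i)}{q^n(\varepsilon_i)}\Big)_+=O_P(R_n).
\]
Here $\Delta_n$ may be infinite with probability tending to zero.
\end{definition}

If $f$ is known, we take $\cQ=\{f\}$ and $R_n=1$. Otherwise we use the dictionary $\cQ_{\rm pp}$ of all normalized, nonnegative, compactly supported piecewise polynomials with finitely many rational knots and rational coefficients. Its lengths come from a prefix code that lists the knots and the unnormalized coefficients, with each piece rescaled to $[-1,1]$. A list of $k$ rationals whose numerators and denominators are at most $n^C$ has length $O(k\log n)$.

\begin{proposition}\label{prop:dict}
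\begin{itemize}
\item[(a)] Let $z(x)$ be the distance from $x$ to a nonempty finite set, and suppose that $\E[z(\varepsilon_1)^c+z(\varepsilon_1)^{-c}]<\infty$ for some $c\in(0,1)$. Suppose that, whenever $z(x)>0$, $f$ extends holomorphically to the disc of radius $cz(x)$ about $x$, with modulus at most $C(z(x)^C+z(x)^{-C})$. Then $f$ has description length $O(\log^3n)$ in $\cQ_{\rm pp}$.
\item[(b)] If $f$ has finitely many monotone pieces and $\E[|\varepsilon_1|^c+f(\varepsilon_1)^c]<\infty$ for some $c>0$, then $f$ has description length $O(n^{1/3}\log^2n)$ in $\cQ_{\rm pp}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $K$ be a large integer. In case (a), all errors lie in $\{n^{-K}\le z\le n^K\}$ with probability tending to one. Cover this set by $O(\log n)$ nonoverlapping intervals that meet it, have rational endpoints of $O(\log n)$ bits, and each have length at most $cz(x)$ at their midpoint $x$. On each interval, Cauchy's estimates give a Taylor polynomial of degree $O(\log n)$, with coefficients rounded to $O(\log n)$ bits, that is within $n^{-K-2}$ of $f$. After adding $n^{-K-2}$, we obtain a piecewise polynomial that dominates $f$ on the intervals and has integral at most $1+1/n$. Its normalization $q^n$ has length $O(\log^3n)$, and $\Delta_n\le1$ on the above event.

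In case (b), all errors lie in $\{x\mid|x|\le n^K,\ n^{-3K}\le f(x)\le n^K\}$ with probability tending to one. Split this set into $O(n^{1/3}\log n)$ intervals, on each of which $f$ varies by a factor of at most $1+n^{-1/3}$. Moving their endpoints inward to multiples of $n^{-3K}$ discards probability $o(1/n)$. Let $\bar f$ be the average of $f$ on each remaining interval. The variable $\log(f/\bar f)(\varepsilon_1)$, set to zero off these intervals, has mean and second moment $O(n^{-2/3})$. The sum of its $n$ copies is thus $O_P(n^{1/3})$. Round the heights of $\bar f$ upward by a factor of at most $1+1/n$ and normalize. This adds at most $1$ to the sum and gives length $O(n^{1/3}\log^2n)$.
\end{proof}

Part (a) applies to the normal, Student, Cauchy, Laplace, uniform, gamma and beta densities with arbitrary real parameters, and to finite normal mixtures.

\subsection{The error analysis of the minimum entropy estimator}
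In this subsection, Assumptions \ref{ass:f} and \ref{ass:n} hold, $f$ has description length $O(R_n)$ in $\cQ$, and $\gamma=\gamma_n$ satisfies
\begin{equation}\label{gamma}
\gamma\to0,\qquad\gamma^{-7}\big(s\log\ell+R_n+\log n\big)=o(L).
\end{equation}
Fix $\dot\beta$ and a set $S$ of size $s$ that contains its support. All estimates below are uniform in $\dot\beta$. By \eqref{range}, we can choose $\mu_*\in\cG$ such that $\tau:=\mu_*\sqrt s$ is within a factor $e$ of $\alpha_n/\ell$. Put $N_*:=N(\dot\beta,\mu_*)$. For a candidate $\omega=(\beta,\mu,t,w,q)$, define
\begin{gather*}
k:=\|\beta_{S^c}\|_0,\qquad\rho:=\big(\|\beta-\dot\beta\|^2+t^2\big)^{1/2},\qquad r(\rho):=s+s\log(1+\rho/\tau),\\
V(\omega):=N(\beta,\mu)-N_*+\len(q)+3r(\rho)+\log n.
\end{gather*}
The first lemma shows that candidates can be counted relative to $\dot\beta$. This is why arbitrarily large coefficients do no harm.

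\begin{lemma}\label{lem:kraft}
We have $V(\omega)\ge s+\log n$. There is an absolute constant $C_1$ such that $U(\omega):=\lambda(k)+C_1V(\omega)$ satisfies $\sum_\omega e^{-U(\omega)}=O(n^{-2})$.
\end{lemma}

\begin{proof}
For $j\in S$, let
\[
e_j:=\log\frac{1+|\beta_j|/\mu}{1+|\beta_j|/\mu_*},\qquad d_j:=\log\big(1+|\beta_j-\dot\beta_j|/\mu_*\big).
\]
By concavity, $\sum_Sd_j\le r(\rho)$. Let $s'=\|\beta_S\|_0$. Since $\mu\sqrt{s'}\le t\le\rho$,
\[
\sum_S(e_j)_-\le s'\log_+(\mu/\mu_*)\le s\log(1+\rho/\tau)+\tfrac12s'\log(s/s')\le r(\rho).
\]
Moreover, $N(\beta_S,\mu)-N_*\ge\sum_S(e_j-d_j)$. It follows that
\begin{equation}\label{Vlow}
V(\omega)\ge\sum_S(e_j)_++N(\beta_{S^c},\mu)+\len(q)+r(\rho)+\log n,
\end{equation}
which proves the first claim.

For $j\in S$, we have $\sum_{\beta_j\in\mu\mathbb Z}e^{-3d_j}\le C(1+\mu_*/\mu)$. We claim that $\sum_{\beta_j\in\mu\mathbb Z}e^{-3(e_j)_+-3d_j}\le C_2$ for an absolute $C_2\ge1$. This is clear if $\mu\ge\mu_*$. If $\mu<\mu_*$, the terms with $|\beta_j|\le\mu_*$ are at most $8(1+|\beta_j|/\mu)^{-3}$, and the remaining terms have $e^{-e_j}\le2\mu/\mu_*$. The claim follows. Outside $S$, the bounds $\binom pk\le e^{\lambda(k)}$ and $\sum_{z\in\mathbb Z\setminus\{0\}}(1+|z|)^{-3}<1/2$ give
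\[
\sum_{\beta_{S^c}}e^{-\lambda(k)-3N(\beta_{S^c},\mu)}\le2.
\]
For large $C_1$, inequality \eqref{Vlow} implies
\[
C_1V(\omega)\ge3\sum_S\big((e_j)_++d_j\big)+s\log C_2+3N(\beta_{S^c},\mu)+\len(q)+8\log n.
\]
It remains to sum over $\beta$, over $q$, and over the $O(n^6)$ triples $(\mu,t,w)$.
\end{proof}

The residuals $y_i=b_i-X_i\beta+t\xi_i$ of a candidate are independent with density $f_\rho$. Put
\[
\Lambda(\omega):=\sum_{i=1}^n\log\frac{f(\varepsilon_i)}{q_w(y_i)},\qquad G(\omega):=\sum_{i=1}^n\log\frac{f(\varepsilon_i)}{f_\rho(y_i)}.
\]
Thus $\Lambda$ is the loss in Estimator 1, up to a term common to all candidates. If $\rho\le e^n$, define the \emph{pruned candidate} $\omega^\circ:=(\beta_S,\mu,t,w^\circ,q^n)$. Here $w^\circ$ is the smallest point of $\cG$ that is at least $\rho^\circ:=(\|\beta_S-\dot\beta\|^2+t^2)^{1/2}$. Clearly $V(\omega^\circ)\le V(\omega)+\len(q^n)$.

\begin{lemma}\label{lem:events}
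There is $M$, depending only on $f$, such that for each fixed $\rho_0$ the following holds with probability tending to one. Every candidate satisfies
\begin{equation}\label{Ea}
\Lambda(\omega)\ge\tfrac n2\log_+(\rho/M)-U(\omega),
\end{equation}
and every candidate with $\rho\le\rho_0$ satisfies
\begin{align}
\Lambda(\omega)&\ge G(\omega^\circ)-U(\omega),\label{Eb}\\
\Lambda(\omega^\circ)&\le G(\omega^\circ)+\Delta_n+1+C_1V(\omega^\circ),\label{Ec}\\
\Lambda(\omega)&\ge(1-C\gamma)n\cE(\rho)-2\gamma^{-2}U(\omega).\label{Ed}
\end{align}
\end{lemma}

\begin{proof}
Let $Z_\omega$ be nonnegative variables with mean at most one. By \eqref{markov} and Lemma \ref{lem:kraft}, $\log Z_\omega\le U(\omega)$ for all $\omega$ with probability $1-O(n^{-2})$. We apply this to five families.

Choose $M$ with $\P(|\varepsilon_1|\le M/4)\ge3/4$. The event $\Omega$ that $|\varepsilon_i|\le M/4$ for at least half of the indices has probability tending to one. Each ratio $q_w(y_i)/f(\varepsilon_i)$ has mean at most one. Its mean on $\{|\varepsilon_i|\le M/4\}$ is at most $\int_{|x|\le M/4}\E q_w(x+\rho g)\,dx\le M/(4\rho)$. Summing over the at most $2^n$ possible sets of such indices, we get $\E[e^{-\Lambda(\omega)}1_\Omega]\le\min\{1,(M/\rho)^{n/2}\}$. This proves \eqref{Ea}.

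Let $y^\circ$ be the residual of $\omega^\circ$. Then $y=y^\circ-X\beta_{S^c}$, and the two terms are independent. Hence $\prod_iq_w(y_i)/f_{\rho^\circ}(y_i^\circ)$ has mean one, which proves \eqref{Eb}.

For each pruned candidate, the variable
\[
\prod_{i=1}^n\frac{f_{\rho^\circ}(y_i^\circ)}{q^n_{\rho^\circ}(y_i^\circ)}\,\frac{q^n(\varepsilon_i)}{f(\varepsilon_i)}
\]
has mean at most one, since the second ratio changes the error density to $q^n$. Also, $q^n_{w^\circ}\ge(\rho^\circ/w^\circ)q^n_{\rho^\circ}\ge e^{-1/n}q^n_{\rho^\circ}$ and $U(\omega^\circ)=C_1V(\omega^\circ)$. This proves \eqref{Ec}.

Finally, $\prod_iq_w(y_i)/f_\rho(y_i)$ has mean one, so $\Lambda(\omega)\ge G(\omega)-U(\omega)$. The variable $G(\omega)$ is a sum of $n$ independent copies of $\iota_{0,\rho}$. Take $\nu$ from Lemma \ref{lem:info}(ii) and put $t'=\gamma^{1/\nu}\rho$, so that $\cE(t')\le\gamma\cE(\rho)$. Parts (iv) and (iii) of that lemma, applied at $t'$ with $B=O(\log(1/\gamma))$, give
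\[
\log\E e^{-\gamma^2G(\omega)}\le-\gamma^2(1-C\gamma)n\cE(\rho).
\]
Hence $G(\omega)\ge(1-C\gamma)n\cE(\rho)-\gamma^{-2}U(\omega)$, and \eqref{Ed} follows.
\end{proof}

We can now bound the error of the estimator.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{ass:f} and \ref{ass:n} hold, that $f$ has description length $O(R_n)$ in $\cQ$, and that \eqref{gamma} holds. Then, for each $\kappa>1$, Estimator 1 satisfies
\[
\sup_{\|\dot\beta\|_0\le s}\P\big(\|\widehat\beta-\dot\beta\|>\kappa\alpha_n\big)\to0.
\]
\end{theorem}

\begin{proof}
We work on the event of Lemma \ref{lem:events}, with $\rho_0$ specified below, and take $n$ large. By \eqref{Ea}, the value of a candidate is at least $\frac n2\log_+(\rho/M)-3Ar(\rho)$ plus a common term. Since $As=o(n)$, the infimum is finite. From now on $\omega$ is the selected candidate, and $k$, $\rho$ and $V$ refer to it.

\emph{Step 1: comparison with the true vector.} Round $\dot\beta$ toward zero to a point $\beta_*\in\mu_*\mathbb Z^p$, and let $t_*$ be the smallest point of $\cG$ that is at least $\tau$. Let $\omega_*$ be the pruned candidate with first components $(\beta_*,\mu_*,t_*)$. It has $\rho_*\le3\tau$ and $N(\beta_*,\mu_*)\le N_*$. By Lemma \ref{lem:info},
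\[
\E G(\omega_*)_+\le n\cE(3\tau)+1\le C\ell^{-\nu}L+1=o(L).
\]
Thus \eqref{Ec} and \eqref{gamma} give $\Lambda(\omega_*)\le o_P(L)$. We compare the values of $\omega$ and $\omega_*$, using that $\lambda$ is increasing and $\lambda(s)\sim L$. This gives
\[
\Lambda(\omega)+(1+\gamma)\lambda(k)+AV\le(1+o_P(1))L+3Ar(\rho).
\]
Since $r(\rho)\le Cs\log\ell+s\log_+(\rho/\alpha_n)$, we conclude from \eqref{gamma} that
\begin{equation}\label{basic}
\Lambda(\omega)+(1+\gamma)\lambda(k)+AV\le(1+o_P(1))L+o(L)\log_+(\rho/\alpha_n).
\end{equation}
Together with \eqref{Ea} and \eqref{range}, this yields $\frac n2\log_+(\rho/M)\le Cn+o(n)\log_+\rho$ with probability tending to one. Hence $\rho\le\rho_0$ for a constant $\rho_0$ that depends only on $f$ and the bound on $L/n$.

\emph{Step 2: comparison with the pruned candidate.} Let $s'=\|\widehat\beta_S\|_0$. Then
\[
\lambda(s'+k)-\lambda(s')\ge\lambda(k)-k-s',\qquad N(\widehat\beta_{S^c},\mu)\ge k\log2.
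\]
Therefore the penalty of $\omega$ exceeds that of $\omega^\circ$ by at least $(1+\gamma)\lambda(k)-2s-A\,\len(q^n)$. On the other hand, \eqref{Eb} and \eqref{Ec} give
\[
\Lambda(\omega^\circ)-\Lambda(\omega)\le\lambda(k)+2C_1V+C_1\len(q^n)+\Delta_n+1.
\]
The value of $\omega$ exceeds that of $\omega^\circ$ by at most $1$, and $V\ge s$. It follows that
\begin{equation}\label{false}
\gamma\lambda(k)\le CV+\Delta_n+2A\,\len(q^n).
\end{equation}

\emph{Step 3: the sharp bound.} Inserting \eqref{false} into \eqref{Ed} and using \eqref{gamma}, we obtain
\[
\Lambda(\omega)\ge(1-C\gamma)n\cE(\rho)-C\gamma^{-3}V-o_P(L).
\]
The term $AV=\gamma^{-4}V$ in \eqref{basic} absorbs $C\gamma^{-3}V$. If $\rho>\alpha_n$, then $n\cE(\rho)\ge(\rho/\alpha_n)^\nu L$ by Lemma \ref{lem:info}(ii), and therefore
\[
(1-C\gamma)(\rho/\alpha_n)^\nu\le1+o_P(1)+o(1)\log(\rho/\alpha_n).
\]
This forces $\|\widehat\beta-\dot\beta\|\le\rho\le(1+o_P(1))\alpha_n$.
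\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:f} and \ref{ass:n} hold.
\begin{itemize}
\item[(I)] The solution $\alpha_n$ of \eqref{alpha} is the asymptotic minimax error.
\item[(II)] Suppose also that $\log(p/s)\ge(\log\log n)^8$ and that one of the following holds:
\begin{itemize}
\item[(a)] $f$ is as in Proposition \ref{prop:dict}(a) and $L\ge\log^4n$;
\item[(b)] $f$ is as in Proposition \ref{prop:dict}(b) and $L\ge n^{1/3}\log^3n$.
\end{itemize}
Then Estimator 1 with $\cQ=\cQ_{\rm pp}$ and $\gamma=1/\log\log n$, which uses neither $s$ nor $f$, has error at most $(1+o_P(1))\alpha_n$ uniformly over all $s$-sparse vectors.
\end{itemize}
\end{theorem}

\begin{proof}
For (I), take $\cQ=\{f\}$. Since $s\log\ell+\log n=o(L)$, condition \eqref{gamma} holds if $\gamma\to0$ slowly enough. Theorems \ref{thm:lower} and \ref{thm:upper} then apply. In (II), condition \eqref{gamma} follows from Proposition \ref{prop:dict} and the stated growth conditions.
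\end{proof}

\section{The lower bound for convex estimators}\label{sec:convex}
In this section, we bound the accuracy of convex methods. Barriers for convex penalties with the squared loss were found in \cite{Bellec,CM}, and optimal convex losses without a penalty were studied in \cite{BBEY,FKXS}. Here the loss and the penalty both vary.

\begin{definition}
A convex estimator is the minimum-norm minimizer of $h(b-X\beta)+Q(\beta)$, where $h:\R^n\to\R$ and $Q:\R^p\to\R$ are convex and invariant under permutations of the coordinates. These functions may depend on $n$, $p$, $s$ and $f$. If no minimizer exists, the error is taken to be infinite.
\end{definition}

This class contains the Lasso, the square-root Lasso, SLOPE, the rank Lasso \eqref{ranklasso}, and $\ell_1$ penalized Huber and quantile regression. For $Y=\varepsilon_1+ug$, let $\chi(Y)$ be the $L^2$ projection of $g$ onto the cone of nondecreasing functions of $Y$, and put
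\begin{equation}\label{J}
J(u):=\E\chi(Y)^2\le u^2I(f_u)=u\,\cE'(u).
\end{equation}
The ratio $J(u)/u^2$ is the antitonic information of $f_u$ in the sense of \cite{FKXS}.

In the rest of this section, $g\in\R^n$ and $\zeta\in\R^p$ are independent standard normal vectors. As in \cite{TWJ}, $P_y$ denotes a permutation matrix for which $y^\downarrow=P_yy$ lies in $D$. Define
\[
\Psi:=\|\Pi_D(P_{\varepsilon+ug}\,g)\|,\qquad\Psi_0:=\|\Pi_D(-P_\varepsilon g)\|.
\]

\begin{lemma}\label{lem:psi}
\begin{itemize}
\item[(i)] Let $\mathcal P(y)$ be the convex hull of the permutations of $y\in\R^n$. For $t,t'\in[0,u]$,
\[
\mathrm{dist}(\varepsilon+t'g,\mathcal P(y))\le\|\varepsilon+tg-y\|+(t'-t)_+\Psi+u\Psi_0.
\]
\item[(ii)] If $\log^3n=o(L)$ and $u=u_n$ satisfies $nJ(u)\le2L$, then $\E[\Psi\,|\,\varepsilon]\le\sqrt{nJ(u)}+o_P(\sqrt L)$.
\end{itemize}
\end{lemma}

\begin{proof}
By duality and the rearrangement inequality,
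\[
\mathrm{dist}(z,\mathcal P(y))=\max\{\langle a,z^\downarrow-y^\downarrow\rangle\mid a\in D,\ \|a\|\le1\}.
\]
For such $a$, the function $t\mapsto\langle a,(\varepsilon+tg)^\downarrow\rangle$ is convex. It has the subgradient $\langle a,P_\varepsilon g\rangle\ge-\Psi_0$ at $0$ and the subgradient $\langle a,P_{\varepsilon+ug}g\rangle\le\Psi$ at $u$. This proves (i).

Let $Y_i=\varepsilon_i+ug_i$, $\chi_i=\chi(Y_i)$ and $e_i=g_i-\chi_i$. Then
\[
\Psi\le\Big(\sum_i\chi_i^2\Big)^{1/2}+\|\Pi_D(P_Ye)\|.
\]
For Lipschitz $\phi$ and small $|\theta|$, the function $\chi+\theta\phi(\chi)$ is nondecreasing. Hence $\chi_i=\E[g_i\,|\,\chi_i]$, so $\chi_i$ and $e_i$ are sub-Gaussian with absolute constants. In particular, $\E\chi_1^4\le C(J(u)\log n+1/n)$. Chebyshev's inequality gives $\sum_i\E[\chi_i^2\,|\,\varepsilon_i]\le nJ(u)+o_P(L)$. It now suffices to show that $\E\|\Pi_D(P_Ye)\|\le C\log^{3/2}n$.

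The projection property gives $\E e_1=0$ and $\E[e_1\,|\,Y_1>y]\le0$ for all $y$. Let $E_j$ be the sum of the $e_i$ that correspond to the $j$ largest $Y_i$. For $j<n$, condition on the $(j+1)$-th largest value $y$. Then $E_j$ is a sum of $j$ independent variables with nonpositive mean. If $\P(Y_1>y)\ge n^{-3}$, their sub-Gaussian norm is at most $C\sqrt{\log n}$. This condition holds for all $j$ with probability at least $1-n^{-2}$. The sum $E_n$ needs no conditioning. Therefore $E_j\le C\sqrt j\log n$ for all $j$, with probability $1-O(n^{-2})$. For $a\in D$ with $\|a\|\le1$, summation by parts then gives
\[
\langle a_+,P_Ye\rangle\le C\log n\sum_j(a_j)_+\big(\sqrt j-\sqrt{j-1}\big)\le C\log^{3/2}n.
\]
The negative part of $a$ is treated in the same way with the smallest $Y_i$. On the exceptional event we use the bound $\|e\|$ and the Cauchy--Schwarz inequality.
\end{proof}

Next fix $\varepsilon$, and let $\cK\subseteq\R^n\times\{\delta\in\R^p\mid\|\delta\|\le u\}$ be nonempty, compact and convex. Call $\cK$ \emph{feasible} if $y=\varepsilon-X\delta$ for some $(y,\delta)\in\cK$, and put
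\[
\Gamma(\cK):=\E\min_{(y,\delta)\in\cK}\Big\{\big\|\varepsilon+\|\delta\|g-y\big\|-\langle\zeta,\delta\rangle\Big\}.
\]
The following lemma is a form of the convex Gaussian min-max theorem \cite{TOH}.

\begin{lemma}\label{lem:feasible}
Let $c_n=1+\sqrt{2\log n}$. If $\cK$ is feasible with probability at least $1/n$, then $\Gamma(\cK)\le c_nu$. If $\Gamma(\cK)\le-c_nu$, then $\cK$ is feasible with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
For unit vectors $v$ and $(y,\delta)\in\cK$, compare the processes
\[
\langle v,\varepsilon-y-X\delta\rangle+\|\delta\|g_0\qquad\mbox{and}\qquad\langle v,\varepsilon-y+\|\delta\|g\rangle-\langle\zeta,\delta\rangle,
\]
where $g_0$ is another independent standard normal variable. Their covariances differ by $(1-\langle v,v'\rangle)(\|\delta\|\|\delta'\|-\langle\delta,\delta'\rangle)\ge0$, which vanishes if $v=v'$ or $\delta=\delta'$. Put
\[
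\Phi_1:=\min_\cK\|\varepsilon-y-X\delta\|,\qquad\Phi_2:=\max_{\|v\|=1}\min_\cK\langle v,\varepsilon-y-X\delta\rangle.
\]
Proposition \ref{prop:gordon} gives $\E\Phi_1\ge\Gamma(\cK)-u$. Applied to the negated processes with $v$ as the outer index, and followed by $\max\min\le\min\max$, it gives $\E\Phi_2\le\Gamma(\cK)+u$. Feasibility is equivalent to $\Phi_1=0$ and, by convex separation, also to $\Phi_2\le0$. Both functions are $u$-Lipschitz in $X$, so Gaussian concentration completes the proof.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $f$ be any density, and suppose that $p/s\to\infty$ and $\log^3n=o(L)$. Let $u=u_n>0$ satisfy $\limsup nJ(u)/L<2$, and let $\dot\beta$ have $s$ nonzero entries, all equal to $u/\sqrt s$. Then, for each $\eta>0$,
\[
\P\big(\|\widehat\beta-\dot\beta\|<(1-\eta)u\big)\to0
\]
uniformly over all convex estimators $\widehat\beta$.
\end{theorem}

\begin{proof}
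Put $K=\lceil16/\eta^2\rceil$. We may take $\eta<1$ so small that $(1+1/K)\limsup nJ(u)/L<2$. By Lemma \ref{lem:psi}(ii), there is $c>0$ such that, with probability tending to one,
\begin{equation}\label{goodeps}
\sqrt{1+1/K}\;\E[\Psi\,|\,\varepsilon]\le(1-c)\sqrt{2L}.
\end{equation}
We fix such an $\varepsilon$.

For $\sigma>0$, let $Q_\sigma=Q+\sigma\|\cdot\|^2$, and let $F$ be the minimum of $h(\varepsilon-X\delta)+Q_\sigma(\dot\beta+\delta)$ over $\|\delta\|\le(1-\eta)u$. Choose $z$ with $\P(F<z)\le2/n\le\P(F\le z)$. Choose $R$ such that $\sup_{\|\delta\|\le u}\|\varepsilon-X\delta\|\le R$ with probability at least $1-1/n$. Define
\begin{align*}
\cK&:=\{(y,\delta)\mid\|y\|\le R,\ \|\delta\|\le(1-\eta)u,\ h(y)+Q_\sigma(\dot\beta+\delta)\le z\},\\
\cK'&:=\{(y,\delta)\mid\|y\|\le R,\ \|\delta\|\le u,\ h(y)+Q_\sigma(\dot\beta+\delta)\le z-\sigma\eta^2u^2/4\}.
\end{align*}
The set $\cK$ is feasible with probability at least $1/n$, so $\Gamma(\cK)\le c_nu$. We will map each point of $\cK$ to a point of $\cK'$ that is better in the problem defining $\Gamma$.

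Let $S$ be the support of $\dot\beta$. Take $Ks$ disjoint groups of $\lfloor(p-s)/(Ks)\rfloor$ coordinates outside $S$. Let $T$ consist of the position of the largest $\zeta_j$ in each group. These $Ks$ maxima are independent, with variance at most one and common mean $m=(1+o(1))\sqrt{2\ell}$.

Given $(y,\delta)\in\cK$, put $\beta=\dot\beta+\delta$. Replace the entries of $\beta$ on $S$ by their mean $x$, and those on $T$ by their mean $x'$. This increases neither $\|\beta\|$ nor $\|\delta\|$. With $\theta=\eta u/(2\sqrt s)$, we have $x\ge2\theta$ and $|x'|\le u/\sqrt{Ks}\le\theta/2$. Now subtract $\theta$ from each entry on $S$ and add $\theta/K$ to each entry on $T$. Call the result $\beta'=\dot\beta+\delta'$. Since $x-x'\ge3\theta/2\ge\theta(1+1/K)$, this step is a partial averaging over $S\cup T$. Thus $\beta'$ is a convex combination of permutations of $\beta$, and $Q(\beta')\le Q(\beta)$. Direct computation gives
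\[
\|\beta'\|^2\le\|\beta\|^2-2s\theta(x-x')+s\theta^2(1+1/K)\le\|\beta\|^2-\eta^2u^2/4
\]
and
\[
\|\delta'\|\le\|\delta\|+\tfrac12\eta u\sqrt{1+1/K}\le u.
\]
Let $y'$ be the projection of $\varepsilon+\|\delta'\|g$ onto $\mathcal P(y)$. Then $h(y')\le h(y)$ and $\|y'\|\le R$, so $(y',\delta')\in\cK'$.

Write $\bar\zeta_S$ and $\bar\zeta_T$ for the means of $\zeta$ on $S$ and $T$. The construction gives
\[
\langle\zeta,\delta'-\delta\rangle\ge s\theta(\bar\zeta_T-\bar\zeta_S)-u\big(\|\zeta_S\|+\|\zeta_T-m1_T\|\big).
\]
The right side does not depend on $(y,\delta)$, and its mean is at least $s\theta m-2u\sqrt{Ks}$. By Lemma \ref{lem:psi}(i),
\[
\Gamma(\cK')\le\Gamma(\cK)+\frac{\eta u}2\Big(\sqrt{1+1/K}\;\E[\Psi\,|\,\varepsilon]-m\sqrt s\Big)+u\big(2\sqrt{Ks}+\sqrt{1+\log n}\big).
\]
Since $m\sqrt s\sim\sqrt{2L}$ and $s+\log n=o(L)$, inequality \eqref{goodeps} gives $\Gamma(\cK')\le-c_nu$ for all large $n$, independently of $h$, $Q$ and $\sigma$.

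By Lemma \ref{lem:feasible}, with probability at least $1-3/n$ the set $\cK'$ is feasible and $F\ge z$. On this event, the minimizer of $h(b-X\beta)+Q_\sigma(\beta)$ has error larger than $(1-\eta)u$. As $\sigma\downarrow0$, this minimizer converges to $\widehat\beta$, or diverges if $\widehat\beta$ does not exist. Fatou's lemma gives $\P(\|\widehat\beta-\dot\beta\|<(1-\eta)u\,|\,\varepsilon)\le3/n$.
\end{proof}

\begin{remark}
The event \eqref{goodeps} does not involve $h$ or $Q$. By a union bound, the theorem also covers any data-driven choice among $o(n)$ prescribed convex estimators, such as cross validation over a grid.
\end{remark}

\section{Examples}\label{sec:ex}
In this section, we compare the two bounds. We assume that $p/s\to\infty$ and $\log^3n\ll L\ll n$, so that $\alpha_n\to0$.

\subsection{Errors with finite Fisher information}
If $I(f)<\infty$, then $\cE(u)\sim u^2I(f)/2$, and hence $\alpha_n^2\sim2L/(nI(f))$. Let $I_*(f)$ be the squared $L^2(f)$ norm of the projection of $-f'/f$ onto the nondecreasing functions. With $\chi$ as in \eqref{J}, the function $\bar\chi(x)=\E\chi(x+ug)$ is nondecreasing, and
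\[
J(u)=\E[g\chi(Y)]=u\,\E\big[(-f'/f)(\varepsilon_1)\bar\chi(\varepsilon_1)\big]\le u\sqrt{I_*(f)J(u)}.
\]
Thus $J(u)\le u^2I_*(f)$. By Theorem \ref{thm:convex}, every convex estimator loses a factor of at least $\sqrt{I(f)/I_*(f)}$ in the worst case. Feng et al.\ \cite[Theorem 2]{FKXS} proved that $I_*(f)=I(f)$ only for log-concave $f$, and computed $I_*/I\approx0.878$ for the Cauchy law. Convex estimators are therefore not minimax for the contaminated normal, $t_4$ and Cauchy errors used in the experiments of \cite{TWJ}.

\subsection{Errors with singularities}
Suppose that Assumption \ref{ass:f} holds and that $\cE$ is regularly varying at zero with index $\nu\in(0,2)$. Since $\cE$ is concave in $u^2$, the monotone density theorem gives $u\cE'(u)\sim\nu\cE(u)$. By \eqref{J}, $nJ(\kappa\alpha_n)\le(\nu\kappa^\nu+o(1))L$ for fixed $\kappa$. Hence every convex estimator loses a factor of at least $(2/\nu)^{1/\nu}$.

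Let $\Phi$ be the normal distribution function and $\kappa_0:=-\int\Phi\log\Phi\approx0.9032$. For uniform errors on $[0,1]$, we have $f_u(y)=\Phi(y/u)-\Phi((y-1)/u)$. Rescaling at the two endpoints gives $\cE(u)=-\int f_u\log f_u\sim2\kappa_0u$. For standard exponential errors, $f_u(y)=e^{-y+u^2/2}\Phi(y/u-u)$, and so
\[
\cE(u)=-\frac{u^2}2-ue^{-u^2/2}\int e^{-uz}\Phi(z)\log\Phi(z)\,dz\sim\kappa_0u.
\]
In both cases $\nu=1$. Table \ref{tab} lists the results.

\begin{table}[ht]
\centering
\caption{The minimax error and the lower bound on the factor lost by convex estimators.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|}
\hline
error law&minimax error&convex factor\\ \hline
$N(0,1)$&$\sqrt{2L/n}$&$1$\\ \hline
standard Cauchy&$2\sqrt{L/n}$&$\approx1.07$\\ \hline
standard exponential&$L/(\kappa_0n)$&$2$\\ \hline
uniform on $[0,1]$&$L/(2\kappa_0n)$&$2$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
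In this paper, we have shown that, for standard Gaussian designs and under Assumptions \ref{ass:f} and \ref{ass:n}, the minimax error of sparse regression solves $n\cE(\alpha)=s\log(p/s)$. Under the conditions of Theorem \ref{thm:main}(II), one nonconvex estimator attains this value without knowing the sparsity or the error density. Permutation invariant convex estimators can fail to attain it, even for log-concave errors. We have not treated correlated or non-Gaussian designs, and the convex lower bound does not cover the SCAD and MCP regularizers. It remains open whether any polynomial-time method can improve on the factor two for uniform errors.

\end{document}
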